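# Private Mergeable Sketches Might as Well Be Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mergeable sketch summarizes a stream of user events so that summaries can be combined without loss. Desfontaines, Lochbihler and Basin showed that accurate, duplicate-insensitive sketches for distinct counting cannot hide who is in the data, even from an attacker with no background knowledge. They asked which other sketches share this defect, and which axioms cause it.

We characterize what private mergeable sketches can compute about user frequencies. Suppose that a deterministic sketch, of any size, hides every user in a crowd of $N$. Then its whole output distribution can be simulated from a histogram that counts events in $\mathrm{poly}(N,\log|\mathcal U|)$ large buckets of identifiers, where $\mathcal U$ is the identifier space. Such a histogram is itself private, so histograms are optimal, up to a polynomial in the crowd size, for every symmetric task.

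For additive statistics, we find the exact exponent of the necessary crowd size, even for probabilistic sketches. On streams of $n$ events, the frequency moment $F_p$ needs a crowd of $\tilde\Theta(n^{1-1/(p-1)})$ users if $p\ge2$ is an integer, and $n^{1-o(1)}$ users if $p$ is zero or not an integer. Lossless merging is the only axiom used.

**Keywords:** sketch privacy, mergeable sketches, frequency moments, histograms

## 1 Introduction

Analytics systems often replace raw logs with summaries called *sketches*, one for each slice of the data. To answer a query, they merge the sketches of the relevant slices. These sketches are kept for a long time and read by many people, so it matters whether they reveal who contributed to them.

**Example 1.** A news site keeps one sketch per article and per day, and adds the reader's identifier at each page view. Analysts merge sketches to count distinct readers, to measure how concentrated the views are among heavy readers, or to count views with each reader capped at ten. An employee who inspects a sketch should not learn whether a given person opened the article, at least when it had many readers.

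One crude design achieves this protection. Split the identifiers into a few large buckets, and count the views in each bucket. These *histograms* merge by addition, and each reader is hidden by the other readers in the same bucket. ∎

The streaming literature offers far more refined sketches, and one would like to know which of them give the same protection. Desfontaines, Lochbihler and Basin [8] formalized the requirement as *sketch privacy*. They proved that it is incompatible with accuracy for cardinality estimators such as HyperLogLog. Their attack adds the target to the sketch and tests whether anything changes, so it depends on the sketch ignoring duplicates. They closed by asking about other sketching algorithms, and about the minimal axioms behind such impossibility results.

We show that the crude design of Example 1 is essentially the only one. If a deterministic mergeable sketch is private, then we can replace all identifiers by a small number of shared pseudonyms without noticeably changing the distribution of the sketch. The sketch of the pseudonymized data is a function of a histogram.

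Our contributions are as follows.

1. We prove this simulation theorem for every pattern of frequencies, with no assumption on the size of the sketch or on the statistic of interest (Section 5).

2. We classify the statistics $\sum_i g(x_i)$, where $x_i$ is the frequency of user $i$ and $g$ is positive. A crowd of $n^{1-\Omega(1)}$ users suffices only if $g$ is approximately a polynomial. The degree of that polynomial then determines the exponent (Section 6).

3. We show that these lower bounds survive when a $1/n$ fraction of the identifiers is left unprotected (Section 7).

For the frequency moments $F_p=\sum_i x_i^p$, the smallest crowd sizes are the following.

| $p$ | $1$ | $2$ | integer $p\ge3$ | $0$ or non-integer |
|---|---|---|---|---|
| crowd size | $1$ | $O(\log n)$ | $\tilde\Theta(n^{1-1/(p-1)})$ | $n^{1-o(1)}$ |

Privacy is thus very different from compression. Both $F_{1.5}$ and $F_2$ have sketches of polylogarithmic size, but only $F_2$ has a usefully private one.

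## 2 Previous work

The closest work is [8], from which we take the attacker model, the privacy definition, and the view of merging as a multiplication of distributions. Privacy that comes from the attacker's uncertainty was studied earlier in [3, 4], with positive results for sums and counts. Lemma 6 below is a routine result of that kind.

Later constructions avoid the impossibility result of [8] by changing the model. Cardinality sketches [9, 19] and sketches for $F_p$ with $0<p\le1$ [21] are differentially private when their hash functions are secret. With public hash functions, one can add noise to each sketch, but the noise accumulates under merging [11, 17]. We keep both public parameters and lossless merging. We know of no earlier characterization in this model.

Our main theorem, like our title, is modeled on the result of Li, Nguyen and Woodruff that turnstile algorithms reduce to linear sketches [16]; see also [12]. Those results start from a memory bound and use deletions or modular updates. Ours starts from privacy, uses only insertions, and reaches a much smaller class.

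Without privacy, $F_p$ needs polylogarithmic space for $p\le2$ [1, 13], and space $\tilde O(n^{1-2/p})$ suffices for $p>2$ [14]. Space requirements for general additive statistics are studied in [5]. The exponent $1-1/(p-1)$ first appeared in algorithms of Coppersmith and Kumar [7] and Ganguly [10], which [14] superseded. Our upper bound adapts Ganguly's estimator. Our lower bound shows that the older exponent is the right one under privacy.

We also use several known ideas. Moment matching is standard in distribution estimation [18, 22]. Chen, Ghazi, Kumar and Manurangsi [6] combined it with a crowd of noise users to prove lower bounds for distinct counting under local differential privacy, and Lemma 20 follows that outline. Lemma 7 is akin to amplification by shuffling [2]. Our entropy arguments are in the spirit of [15] and of covering lemmas in additive combinatorics [20]. Exchanging users one at a time is Lindeberg's method.

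## 3 Mergeable sketches

Identifiers belong to a finite set $\mathcal U$. Throughout, $n\ge2$ bounds the number of events in the streams on which accuracy is required, and we assume $|\mathcal U|\ge n^3$. We write multisets additively, and identify a tuple with the multiset of its entries.

**Definition 2.** A *mergeable sketch* assigns to each finite multiset $y$ of identifiers a distribution $D_y$ on a countable set $\mathcal M$. It has a possibly randomized operation *merge* that maps independent samples of $D_y$ and $D_{y'}$ to a sample of $D_{y+y'}$.

The sketch is *deterministic* if every $D_y$ is a point mass. In that case, we write $y\equiv y'$ if $|y|=|y'|$ and $D_y=D_{y'}$.

Adding the same multiset to both sides preserves $\equiv$.

**Example 3.** The cardinality estimators of [8] are the case where $D_y$ depends only on the support of $y$. Linear sketches over any abelian group are mergeable. So is the *histogram* of a partition of $\mathcal U$, which counts the events in each part, or *bucket*. A probabilistic example is the multiset of reports obtained by randomizing each event independently. ∎

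Extended bilinearly, merging makes the span of the $D_y$ a commutative algebra with unit $1=D_\varnothing$. We write it as a product. For instance, $D_t^v$ is the distribution of the sketch of $v$ events with identifier $t$. The norm $\|\cdot\|$ is the $\ell_1$ norm, so it is twice the statistical distance on a difference of distributions. It satisfies $\|\sigma\sigma'\|\le\|\sigma\|\|\sigma'\|$.

**Definition 4.** A *profile* is a set $A$ of users with positive integer frequencies $(x_i)_{i\in A}$ whose sum is at most $n$. For a distribution $\lambda$ on $\mathcal U$, let
$$\lambda_v=\mathbb E_{t\sim\lambda}D_t^v,\qquad L_\lambda(A)=\prod_{i\in A}\lambda_{x_i}.$$

So $L_\lambda(A)$ is the distribution of the sketch when the users draw independent identifiers from $\lambda$. We write $\mu$ for the uniform distribution on $\mathcal U$, and $\mathbf 1_t$ for the point mass at $t$.

A task is *symmetric* if its acceptable answers depend only on the profile. As in [8], accuracy is measured with distinct, uniformly random identifiers. A public random permutation of $\mathcal U$ puts any data set in this form. Using independent identifiers instead changes every probability by at most $\binom n2/|\mathcal U|\le1/(2n)$.

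## 4 Modeling privacy

### 4.1 System and attacker model

The attacker obtains one sketch, built from a set $E$ of identifiers, and wants to know whether a target $t$ is in $E$. She knows the algorithm, its hash functions and $|E|$, and has no other information about $E$.

### 4.2 Privacy definition

**Definition 5** ([8, Section 6.1]). Let $E$ be a uniformly random subset of $\mathcal U$ of size $\ell$, and let $M\sim D_E$. The sketch has *$(\varepsilon,\delta)$-sketch privacy at cardinality $\ell$* if, for all $t\in\mathcal U$ and $\mathcal S\subseteq\mathcal M$,
$$\mathbb P[M\in\mathcal S\mid t\in E]\le e^\varepsilon\,\mathbb P[M\in\mathcal S\mid t\notin E]+\delta.$$

We fix any constant $\varepsilon>0$, on which implicit constants may depend, and take $\delta=1/n$. A sketch is *$N$-private* if the inequality holds for all $N\le\ell\le|\mathcal U|/2$. The upper limit on $\ell$, which is absent from [8], excludes sets that fill most of the identifier space. Whenever we assume that a sketch is $N$-private, we use only the case $\ell=N$.

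**Lemma 6.** *A histogram whose buckets have size at least $|\mathcal U|/m$ is $O(m\log n)$-private.*

*Proof.* Let the bucket of $t$ have size $u$ and count $Y$. Put $\bar y=\ell u/|\mathcal U|\le u/2$ and $a=\tanh(\varepsilon/2)$. The probability that $t\in E$ is $\bar y/u$ a priori, and $Y/u$ given the histogram. If $Y\le(1+a)\bar y$, the likelihood ratio is therefore
$$\frac{Y}{\bar y}\cdot\frac{u-\bar y}{u-Y}\le\frac{1+a}{1-a}=e^\varepsilon.$$
Given $t\in E$, the variable $Y-1$ is hypergeometric with mean at most $\bar y$. Suppose $\ell\ge12a^{-2}m\ln n$. Then $a\bar y/2\ge1$, and the Chernoff bound gives $\mathbb P[Y>(1+a)\bar y\mid t\in E]\le e^{-a^2\bar y/12}\le1/n$. ∎

Merging forces privacy to improve as the crowd grows. In the next lemma, $f\odot Q$ is the signed measure with density $f$ with respect to $Q$.

**Lemma 7.** *Consider an $N$-private sketch with $N\le n$. Put $\delta'=(2+e^\varepsilon)/n$, $P_t=D_t\mu_1^{N-1}$ and $Q=\mu_1^N$. For every $t$:*

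1. *The measure $R_t=\min(P_t,e^\varepsilon Q)$ has mass at least $1-\delta'$.*
2. *For every $k\ge1$, we can write*
$$(D_t-\mu_1)\mu_1^{kN-1}=f_t\odot Q^k+\varrho_t,\qquad \mathbb E_{Q^k}f_t^2\le e^\varepsilon/k,\qquad\|\varrho_t\|\le2\delta'.$$

*Proof.* Up to $N$ independent uniform identifiers are distinct and different from $t$, except with probability $N^2/|\mathcal U|\le1/n$. So Definition 5 gives $P_t(\mathcal S)\le e^\varepsilon Q(\mathcal S)+\delta'$ for all $\mathcal S$. This is the first claim.

Let $\psi=dR_t/dQ-\|R_t\|$. Under $Q$, it has mean zero and second moment at most $e^\varepsilon$. Moreover, $\|P_t-Q-\psi\odot Q\|\le2\delta'$.

Merging $k$ sketches from left to right is a Markov kernel that maps $Q^{\otimes k}$ to $Q^k$. If any one tensor factor is replaced by $P_t-Q$, the image becomes $(D_t-\mu_1)\mu_1^{kN-1}$. Average over the $k$ choices of factor. Up to an error of norm $2\delta'$, the resulting measure on $\mathcal M^k$ has density $\frac1k\sum_i\psi(M_i)$ with respect to $Q^{\otimes k}$. This density has second moment at most $e^\varepsilon/k$. Take $f_t$ to be its conditional expectation given the merged sketch. ∎

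### 4.3 Relation to differential privacy

A mergeable sketch that is $(\varepsilon,\delta)$-differentially private under replacement of one event satisfies Definition 5. To see this, couple the two conditional distributions of $E$ by replacing $t$ with a uniform identifier outside $E$. The lower bounds of Section 6 therefore apply to such sketches too. They do not apply to systems that keep the sketches secret and add noise only to the final answer.

## 5 Private sketches are no stronger than histograms

**Theorem 8.** *Consider a deterministic $N$-private mergeable sketch, and let $0<\gamma<1$. There are $m\le(N\log_2|\mathcal U|/\gamma)^{O(1)}$ and a random distribution $\nu$ on $\mathcal U$, whose nonzero weights are always at least $1/m$, such that for every profile $A$,*
$$\|\mathbb E_\nu L_\nu(A)-L_\mu(A)\|\le\gamma.$$

The at most $m$ atoms of $\nu$ are the pseudonyms. They are chosen independently of the data. Note that $m$ can be polylogarithmic in the number of users, and that the frequencies are arbitrary.

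**Corollary 9.** *Suppose also that $m\le n$. There is a random partition of $\mathcal U$ into at most $m$ buckets whose histogram is always $O(m\log n)$-private and has the following property. For every profile, the original sketch can be simulated from the histogram within statistical distance $\gamma/2+2/n$.*

*In particular, the histogram solves every symmetric task that the sketch solves, with this loss in success probability.*

*Proof.* Draw $\nu$, and create for each atom $\tau$ a bucket of size $\nu(\tau)|\mathcal U|$, rounded up or down. Each bucket has size at least $|\mathcal U|/(2m)$, so Lemma 6 applies. Given the counts $Y_\tau$, output the sketch of the multiset with $Y_\tau$ copies of each $\tau$.

Without rounding and with independent identifiers, this output has distribution $\mathbb E_\nu L_\nu(A)$. Rounding costs at most $nm/(2|\mathcal U|)\le1/(2n)$. Passing to distinct identifiers costs $1/(2n)$ on each side. ∎

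It is tempting to let $\nu$ be uniform on $m$ random identifiers. This fails even for a histogram with two buckets. The sample is unbalanced by about $m^{-1/2}$, and the imbalance becomes visible once there are many more than $m$ users. We must cancel such first-order errors exactly, in a sketch that has neither coordinates nor subtraction.

In this section and Appendices A and B, the sketch is deterministic and $N$-private. We write "poly" for quantities bounded by $(N\log_2|\mathcal U|)^{O(1)}$, and put $c=2e^\varepsilon$. Entropies are measured in nats.

*Proof of Theorem 8.* If $n\le\mathrm{poly}$, let $\nu$ be the empirical distribution of $\lceil n^2/\gamma\rceil$ uniform samples. The users choose different samples except with probability $\gamma/2$, and the theorem follows. So we may assume that $n$ exceeds any fixed poly. In particular, $N\le n$ and $\delta'\le1/2$. The argument has four steps.

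1. The sketch has small entropy (Lemma 10). As a result, a short random list of identifiers is a *basis*, in terms of which every identifier can be expressed (Lemmas 11 and 12).
2. In every profile, some user is well hidden by several disjoint groups of other users (Lemma 13). This lets us change the users' identifier distribution one user at a time.
3. We can replace $\mu$ by a distribution $\mu^b$ that gives weight $\theta$ to each basis element, with error $\theta\cdot\mathrm{poly}$ (Lemma 14).
4. We can replace the rest of $\mu^b$ by a sample, and cancel its first-order error by adjusting the weights of the basis elements (Lemma 15).

Take $\theta=\gamma/\mathrm{poly}$ so that Step 3 has error at most $\gamma/2$. Then apply Step 4 to each $\mu^b$ with error $\gamma/2$, and average over $b$. ∎

### 5.1 Privacy yields a small basis

**Lemma 10.** *There is $H=O(N\log^2|\mathcal U|)$ such that $L_\mu(A)$ has entropy at most $H$ for every profile $A$.*

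*Proof.* Let $S_\ell$ be the sketch of independent uniform identifiers $T_1,\dots,T_\ell$, and let $I_\ell=I(T_1;S_\ell)$. By symmetry,
$$\mathbb H(S_\ell)=\mathbb H(S_\ell\mid T_\ell)+I_\ell\le\mathbb H(S_{\ell-1})+I_\ell.$$
Also, $I_\ell\le\ln|\mathcal U|$, and $I_\ell$ is nonincreasing by data processing.

Let $h$ be the density of $D_t\mu_1^{kN-1}$ with respect to $Q^k$. Then $0\le h\le|\mathcal U|$, so
$$h\ln h-h+1\le\min\{(h-1)^2,\ |h-1|\ln|\mathcal U|\}.$$
By Lemma 7, $h-1=f_t+f'_t$ with $\mathbb E_{Q^k}|f'_t|\le2\delta'$. Considering which summand is larger in absolute value, the minimum is at most $4f_t^2+2|f'_t|\ln|\mathcal U|$. Integrating and averaging over $t$ gives
$$I_{kN}\le4e^\varepsilon/k+4\delta'\ln|\mathcal U|.$$
Summing these bounds yields $\mathbb H(S_\ell)=O(N\log|\mathcal U|)$ for all $\ell\le n$.

Now take any profile. For each binary digit position, sketch one event from every user whose frequency has a one in that position. These at most $1+\log_2n$ sketches determine the sketch of the profile, and each is distributed as some $S_\ell$. Subadditivity of entropy finishes the proof. ∎

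**Lemma 11.** *For every $t$, there are random tuples $X\in\mathcal U^{N-1}$ and $X'\in\mathcal U^N$ such that $t+X\equiv X'$ always holds, and each entry has distribution at most $c\mu$ pointwise.*

*Proof.* Draw $M$ from $R_t/\|R_t\|$, which is at most $2P_t$ and at most $cQ$. Choose $X$ uniformly among the tuples for which $t+X$ has sketch $M$. Choose $X'$ uniformly among the tuples with sketch $M$. Their distributions are at most $2\mu^{\otimes(N-1)}$ and $c\mu^{\otimes N}$. ∎

Call $b=(b_1,\dots,b_r)\in\mathcal U^r$ a *basis* if every $t\in\mathcal U$ has a coordinate vector $a(t)\in\mathbb N^r$ with
$$t+2N\sum_{k}b_k\equiv\sum_k a_k(t)\,b_k.\tag{1}$$
The extra copies on the left stand in for negative coordinates. Comparing sizes gives $\sum_ka_k(t)=2Nr+1$.

**Lemma 12.** *For some $r\le\mathrm{poly}$, a uniformly random $b\in\mathcal U^r$ is a basis with probability at least $1/2$.*

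*Proof.* We may assume $H\ge1$. Let $q=\lceil8cNH\rceil<n$, and draw independent uniform pairs $(T_i,T_i')$ for $0\le i\le q$. The list $b$ consists of the pairs with $i\ge1$ together with $o=T_0'$, so $r=2q+1$. Call an identifier $u$ *covered* if $u+y_u\equiv o+y'_u$ for some sub-multisets $y_u,y_u'$ of $(T_1,T_1',\dots,T_q,T_q')$.

Use fair bits $B_0,\dots,B_q$ to select one member of each pair, and let $S$ be the sketch of the selection. By independence, symmetry and Lemma 10,
$$I(B_0;S\mid\text{pairs})\le H/(q+1).$$
If $T_0$ is not covered, then $S$ and the pairs determine $B_0$. So $T_0$ is uncovered with probability at most $H/((q+1)\ln2)\le2H/q$. By Markov's inequality, for at least half of the lists $b$, the uncovered identifiers have density at most $4H/q$.

Fix such a list and any $t$. Since $(2N-1)c\cdot4H/q<1$, Lemma 11 provides a relation $t+X\equiv X'$ in which all entries of $X$ and $X'$ are covered. Add $y_u$ to both sides for each of these entries $u$. This gives
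$$t+(N-1)o+\sum_{u\in X}y'_u+\sum_{u\in X'}y_u\ \equiv\ No+\sum_{u\in X'}y'_u+\sum_{u\in X}y_u.$$
Apart from $t$, only entries of $b$ occur, and each is used at most $2N$ times on the left. Adding the missing copies to both sides gives (1). ∎

The last paragraph needs protection for *every* target. HyperLogLog also has small entropy, but its identifiers with rare hash values cannot be expressed through common ones.

### 5.2 Every profile contains a hidden user

Definition 5 concerns users of frequency one. The next lemma handles unequal frequencies.

**Lemma 13.** *Suppose that $L_\lambda(B)$ has entropy at most $H_\lambda$ for every profile $B$, and let $0<\alpha\le1$. Every profile $A$ with $j\ge1$ users has a user $i$, of frequency $v$, and a partition of $A\setminus\{i\}$ into sets $A_1,A_2,A_3,A_+$ such that:*

1. *$A_+$ has $\lfloor j/2\rfloor$ users, all of frequency at least $v$.*
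2. *For every distribution $\pi\ge\alpha\lambda$ and every $l\in\{1,2,3\}$,*
$$\mathbb E_{t\sim\lambda}\|(D_t^v-\lambda_v)L_\pi(A_l)\|^2\le\frac{36H_\lambda}{\alpha j}.$$

*Proof.* Let $A_+$ consist of the $\lfloor j/2\rfloor$ users of highest frequency, and let $A_-$ be the rest. Give all users independent identifiers $T_i\sim\lambda$. For $B\subseteq A_-$, let $I_i(B)$ be the mutual information between $T_i$ and the sketch of $B\cup\{i\}$. It depends only on $B\setminus\{i\}$. By independence, $\sum_{i\in B}I_i(B)\le H_\lambda$.

Independently, give each user of $A_-$ a uniform color in $\{1,2,3\}$, and declare the user active with probability $\alpha$. Let $B_l$ be the set of active users of color $l$. The event $i\in B_l$ has probability $\alpha/3$ and is independent of $B_l\setminus\{i\}$. Hence
$$\sum_{i\in A_-}\sum_{l=1}^3\mathbb E\,I_i(B_l)\le9H_\lambda/\alpha.$$
We can therefore fix a user $i\in A_-$ and a coloring such that $\sum_l\mathbb E\,I_i(B_l)\le18H_\lambda/(\alpha j)$, where the expectation is now over activations only. Let $A_l$ be the users of color $l$ other than $i$.

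A draw from $\pi\ge\alpha\lambda$ is, with probability $\alpha$, a draw from $\lambda$. So $L_\pi(A_l)$ is an average, over activations, of $L_\lambda(B_l\setminus\{i\})$ times a probability distribution. By convexity and Pinsker's inequality, the left side of the second claim is at most $2\,\mathbb E\,I_i(B_l)$. ∎

### 5.3 Replacing identifiers by pseudonyms

Let $b$ be a basis and let $0<\theta\le1/(cNr)$. Let $(X_k,X_k')$ be given by Lemma 11 for the target $b_k$, and define
$$\mu^b=\mu+\theta\sum_{k=1}^r\mathbb E\Big[\mathbf 1_{b_k}+\sum_{u\in X_k}\mathbf 1_u-\sum_{u\in X_k'}\mathbf 1_u\Big].$$
Each bracket has total mass zero, and the subtracted terms sum to at most $\theta rNc\mu\le\mu$. So $\mu^b$ is a probability distribution, and $\mu^b\ge\theta\sum_k\mathbf 1_{b_k}$.

**Lemma 14.** *Let $b$ be a uniformly random basis of length $r$. For every profile $A$,*
$$\mathbb E_b\|L_{\mu^b}(A)-L_\mu(A)\|\le\theta\cdot\mathrm{poly}.$$

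The brackets come from relations of the sketch, so their effect is of second order. Changing the user given by Lemma 13 then costs $\theta\cdot\mathrm{poly}/j$, and these costs form a harmonic sum. The proof is in Appendix A.

**Lemma 15.** *Let $b$ be a basis of length $r$, let $0<\theta\le1/(2r)$, and let $\pi\ge\theta\sum_k\mathbf 1_{b_k}$ be a distribution. There are $m\le(\mathrm{poly}/(\theta\gamma))^{O(1)}$ and a random distribution $\nu$, with nonzero weights at least $1/m$, such that $\|\mathbb E_\nu L_\nu(A)-L_\pi(A)\|\le\gamma$ for every profile $A$.*

Here $\nu$ and $\pi$ share a component supported on the basis. This component hides users whatever the rest of $\nu$ is, which lets us argue conditionally on the sample. The proof is in Appendix B.

## 6 Only polynomial statistics can be sketched privately

Theorem 8 loses a polynomial in $N$. For additive statistics, we now obtain exact exponents. Sketches may be probabilistic in this section.

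**Definition 16.** Fix $C>1$ and $g:\mathbb N\to\mathbb R$ with $g(0)=0$ and $g(v)>0$ for $v\ge1$. Let $G=\sum_{i\in A}g(x_i)$. The *crowd size* $N^*$ is the least $N$ for which some $N$-private mergeable sketch yields an estimate in $[G,CG]$ with probability at least $2/3$ on every profile. Let
$$\kappa(g)=\inf\{C':\ g\le P\le C'g\text{ on }\mathbb N\text{ for some real polynomial }P\},$$
where $\inf\varnothing=\infty$.

If $\kappa(g)$ is finite, all these polynomials have the same order of growth. They therefore have a common degree $d\ge1$. Implicit constants may now depend on $g$ and $C$.

**Theorem 17.**

1. *If $C<\kappa(g)$, then $N^*=n^{1-o(1)}$.*
2. *If $C>\kappa(g)$ and $d=1$, then $N^*=1$.*
3. *If $C>\kappa(g)$ and $d\ge2$, then*
$$\Omega\big(n^{1-1/(d-1)}\big)\le N^*\le O\big(n^{1-1/(d-1)}\log n\big),$$
*and a histogram achieves the upper bound.*

**Corollary 18.** *The table in Section 1 holds for every constant approximation ratio $C>1$.*

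*Proof.* For $g(v)=v^p$ on $v\ge1$, we have $\kappa(g)=1$ if $p$ is a positive integer. Otherwise, no polynomial that vanishes at zero grows like $v^p$, so $\kappa(g)=\infty$. ∎

Likewise, $\kappa=\infty$ for capped counts $\min(v,10)$, for $\ln(1+v)$ and for $v\ln(1+v)$.

*Proof of Theorem 17.* In case 1, Lemma 20 below applies for every $d\ge2$, which gives $N^*\ge n^{1-o(1)}$. Conversely, $N^*\le n+1$: store the multiset if it has at most $n$ events, and a fixed overflow symbol otherwise. In case 2, count the events. The lower bound in case 3 is again Lemma 20.

For the upper bound in case 3, choose $C'<C$ and a polynomial $P$ with $g\le P\le C'g$. Since $P(0)=0$, the sum $G_P=\sum_iP(x_i)$ is a fixed linear combination of $F_1,\dots,F_d$. Since $P(v)=\Omega(v^d)$ on $v\ge1$, each of these moments is $O(G_P)$.

Use $d!\lceil Kn^{1-1/(d-1)}\rceil$ nearly equal buckets, where $K$ is a large constant. Rounding the bucket sizes changes probabilities by $O(1/n)$, as in Corollary 9. The histogram gives $F_1$ exactly. By Lemma 21 and Chebyshev's inequality, with probability $0.9$ it gives $F_2,\dots,F_d$, and hence $G_P$, within an arbitrarily small constant relative error. As $G\le G_P\le C'G$, a rescaled estimate lies in $[G,CG]$. Privacy follows from Lemma 6. ∎

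The lower bound rests on the following estimate. Applying Lemma 7 to each target separately would give only $O(k^{-p/2})$. Averaging over targets gains a factor $\sqrt N$, which raises the final exponent from $1-2/d$ to $1-1/(d-1)$.

**Lemma 19.** *Consider an $N$-private sketch, and let $\ell=kN\le n$. For every fixed integer $p\ge1$,*
$$\big\|\mathbb E_{t\sim\mu}(D_t-\mu_1)^p\,\mu_1^{p(\ell-1)}\big\|=O\big(k^{-(p-1)/2}\,\ell^{-1/2}\big).$$

*Proof.* Put $\sigma_t=(D_t-\mu_1)\mu_1^{\ell-1}$. For any $h:\mathcal U\to\mathbb R$ and independent uniform $T_1,\dots,T_\ell$, commutativity gives
$$\mathbb E_t\,h(t)\sigma_t=\mathbb E\Big[\Big(\frac1\ell\sum_{i}h(T_i)-\mathbb E_\mu h\Big)\prod_iD_{T_i}\Big].$$
It follows that
$$\|\mathbb E_t\,h(t)\sigma_t\|\le\sqrt{\mathbb E_\mu h^2/\ell}.\tag{2}$$

The measure $\mathbb E_t\sigma_t^p$ is the image of $\mathbb E_t\sigma_t^{\otimes p}$ under a Markov kernel, so it suffices to bound the latter. Use Lemma 7 to replace the last $p-1$ tensor factors by $f_t\odot Q^k$. Both $\sigma_t$ and $f_t\odot Q^k$ have norm $O(k^{-1/2})$. The replacement thus costs $O(\delta'k^{-(p-1)/2})$, which is within the claimed bound.

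Let $M_2,\dots,M_p$ be independent samples of $Q^k$. By (2) and Jensen's inequality, the remaining measure has norm
$$\mathbb E_M\Big\|\mathbb E_t\Big[\sigma_t\prod_{i=2}^pf_t(M_i)\Big]\Big\|\le\Big(\frac1\ell\,\mathbb E_t\,\mathbb E_M\prod_{i=2}^pf_t(M_i)^2\Big)^{1/2}\le\frac{(e^\varepsilon/k)^{(p-1)/2}}{\sqrt\ell}.\qquad∎$$

**Lemma 20.** *Fix $d\ge2$. If no polynomial $P$ of degree less than $d$ satisfies $g\le P\le Cg$ on $\mathbb N$, then $N^*=\Omega(n^{1-1/(d-1)})$.*

*Proof. Step 1: Matching moments.* For $K\ge d-1$, consider the polynomials of degree less than $d$ that satisfy the inequalities on $\{0,\dots,K\}$. These sets are compact and nested, and their intersection is empty. So one of them is empty, for some $K\ge d$.

Separate the box $\prod_{v=0}^K[g(v),Cg(v)]$ from the subspace of polynomials of degree less than $d$. We obtain a vector $\psi$, orthogonal to that subspace, whose positive and negative parts satisfy $\langle\psi_+,g\rangle>C\langle\psi_-,g\rangle$. The two parts have equal mass. After normalization, they are the distributions of variables $V,V'\in\{0,\dots,K\}$. These have equal moments of all orders less than $d$, and
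$$\Delta=\mathbb E\,g(V)-C\,\mathbb E\,g(V')>0.$$

*Step 2: Two random profiles.* Consider an accurate $N$-private sketch. Let $\eta>0$ be a small constant. We may assume that $n$ is large and $N\le\eta n$. Put $k=\lfloor\eta n/N\rfloor$, $\ell=kN\ge\eta n/2$ and $s=\lfloor n/(2K)\rfloor$.

The first profile has $s$ users whose frequencies are independent copies of $V$, omitting those of frequency zero. The second uses $V'$ instead. Both also contain a crowd of $K(\ell-1)+\mathrm{Bin}(K\ell,1/2)$ users of frequency one. Choose $\eta$ so small that $2K\ell\le n/2$ and $2CK\ell g(1)\le s\Delta/4$.

With probability $1-o(1)$, the first profile has $G\ge s(\mathbb E\,g(V)-\Delta/4)$, and the second has $CG\le s(\mathbb E\,g(V)-\Delta/2)$. So the estimator tells them apart with probability $2/3-o(1)$.

Put $B=\mathbb E_t\mathbb E_VD_t^V$, and define $B'$ likewise from $V'$. Put $\beta=((1+\mu_1)/2)^\ell$ and $\Gamma=(\mu_1^{\ell-1}\beta)^K$. With independent identifiers, the two sketch distributions are $B^s\Gamma$ and $B'^s\Gamma$. Telescoping gives
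$$2/3-o(1)\le\|B^s\Gamma-B'^s\Gamma\|\le s\,\|(B-B')\Gamma\|.\tag{3}$$

*Step 3: The crowd hides the difference.* Expand $D_t^V$ in powers of $D_t-1$. Since the moments match,
$$B-B'=\sum_{p=d}^K\Big(\mathbb E\binom Vp-\mathbb E\binom{V'}p\Big)\,\mathbb E_t(D_t-1)^p.$$
This is a fixed linear combination of the terms $(\mu_1-1)^{p-q}\,\mathbb E_t(D_t-\mu_1)^q$ with $d\le p\le K$ and $0\le q\le p$.

The distribution $\mathrm{Bin}(\ell,1/2)$ is within $\ell_1$ distance $2/\sqrt\ell$ of its shift by one, so $\|(\mu_1-1)\beta\|\le2/\sqrt\ell$. Pair each factor $\mu_1-1$ with a factor $\beta$ of $\Gamma$. If $q\ge1$, apply Lemma 19 to the remaining factor. Since $k\le\ell$, each term times $\Gamma$ has norm $O(k^{-(d-1)/2}\ell^{-1/2})$.

Now (3) gives $\sqrt n\,(N/n)^{(d-1)/2}=\Omega(1)$, which is the claim. ∎

**Lemma 21.** *Fix an integer $d\ge2$. Let $K\ge1$ and $m\ge Kn^{1-1/(d-1)}$. If users fall independently and uniformly into $dm$ buckets, the histogram yields an unbiased estimator of $F_d$ with variance $O(F_d^2/K)$.*

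The proof, which adapts [10], is in Appendix C.

## 7 Weakening the privacy definition

A designer might accept that a few identifiers are unprotected, an option discussed in [8, Section 7]. This does not help when a data set of $n$ users contains at most one such identifier on average.

**Proposition 22.** *The lower bounds of Theorem 17 hold even if Definition 5 is required only at cardinality $N$, and only for targets in a set $\mathcal T$ of density at least $1-1/n$.*

*Proof.* Lemma 7 still holds for $t\in\mathcal T$. Lemma 19 then holds with the indicator of $\mathcal T$ inside the expectation, because the indicator can be absorbed into $h$ in (2). So Step 3 of Lemma 20 bounds the part of $B-B'$ that comes from $\mathcal T$. The remaining part has norm at most $2/n$. As $s\le n/4$, it adds at most $1/2$ to the right side of (3), and the conclusion is unchanged. ∎

Theorems 8 and 17 also extend to sketches chosen by a public random seed, provided that privacy holds for each seed. For Theorem 8, condition on the seed. For Theorem 17, the two random profiles do not depend on the sketch, so we can average (3) over the seed.

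## 8 Conclusion

The conflict between aggregation and privacy found in [8] comes from lossless merging alone, and it extends well beyond distinct counting. For symmetric tasks, a private deterministic sketch can do no more than a private histogram with polynomially related parameters. Among positive additive statistics, only approximate polynomials allow crowds of size $n^{1-\Omega(1)}$, and histograms are optimal for them up to a logarithmic factor. The site in Example 1 can measure the concentration of views through $F_2$. For distinct or capped counts, it must protect the sketches in some other way.

Our simulation is information-theoretic, is proved only for deterministic sketches, and loses a large polynomial. We leave open whether $N\cdot\mathrm{polylog}|\mathcal U|$ buckets always suffice. We also leave open what can be achieved for tasks, such as quantiles, that depend on the identifiers themselves.

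## A Proof of Lemma 14

We use the following Taylor formula here and in Appendix B. For commuting elements $z,u_1,\dots,u_w$ and $1\le p\le w$,
$$\prod_{l=1}^w(z+u_l)=\sum_{\substack{S\subseteq\{1,\dots,w\}\\|S|<p}}z^{w-|S|}\prod_{l\in S}u_l+\sum_{l_1<\dots<l_p}u_{l_1}\cdots u_{l_p}\,z^{l_p-p}\prod_{l>l_p}(z+u_l).\tag{4}$$
To obtain it, expand the product and group the subsets of size at least $p$ by their first $p$ elements. If $z$ and all $z+u_l$ are probability distributions, so is the factor multiplying each $u_{l_1}\cdots u_{l_p}$.

Let $A$ have $j$ users. Apply Lemma 13 with $\lambda=\mu$ and $\alpha=1$. The resulting user $i$, of frequency $v$, does not depend on $b$. We will show that
$$\mathbb E_b\|(\mu^b_v-\mu_v)L_\mu(A\setminus\{i\})\|\le\theta\cdot\mathrm{poly}/j.\tag{5}$$
The lemma then follows by induction, because $\sum_{j\le n}1/j\le\mathrm{poly}$ and
$$L_{\mu^b}(A)-L_\mu(A)=(\mu^b_v-\mu_v)L_\mu(A\setminus\{i\})+\mu_v^b\big(L_{\mu^b}(A\setminus\{i\})-L_\mu(A\setminus\{i\})\big).$$

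If $j<2N$, then (5) follows from $\|\mu^b-\mu\|\le2Nr\theta$. So assume $j\ge2N$.

*Step 1: A relation cancels the first-order term.* Write $z_t=D_t^v$. Fix $k$, and let $y=(b_k,X_k)$ and $y'=X_k'$. Put
$$\xi=\sum_{l=1}^N(z_{y_l}-z_{y'_l}).$$
Then $\mu_v^b-\mu_v$ is $\theta$ times the sum over $k$ of $\mathbb E[\xi\mid b]$. Since $y\equiv y'$, we have $\prod_lz_{y_l}=\prod_lz_{y_l'}$. If $N=1$, this says that $\xi=0$, so assume $N\ge2$.

Call an expression *quadratic* if it is $\pm(z_s-z_{s'})(z_t-z_{t'})$ times a probability distribution. Expand both products by (4), with $p=2$ and $z=z_{b_k}$, and subtract. This writes $z^{N-1}\xi$ as a sum of at most $N^2$ quadratic terms.

*Step 2: Other users supply the factor $z^{N-1}$.* Choose $N-1$ users of $A_+$, and let $o_1,\dots,o_{N-1}$ be their independent uniform identifiers. Put $W=\prod_lz_{o_l}$. These users have frequency at least $v$, so
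$$L_\mu(A_+)=\mathbb E_o[W\sigma_o]$$
for some probability distributions $\sigma_o$. By (4) with $p=1$, the product $(W-z^{N-1})\xi$ is a sum of at most $N^2$ quadratic terms. Hence $W\xi$ is a sum of at most $2N^2$ quadratic terms. The identifiers in each term sit at fixed positions of $y$, $y'$ and $o$.

*Step 3: Quadratic terms are small.* Each of these identifiers has marginal distribution at most $c\mu$. For $b_k$, this follows from Lemma 12. For the entries of $X_k$ and $X_k'$, it follows from Lemma 11. So for any two of them, Lemma 13 gives
$$\mathbb E\|(z_s-z_{s'})L_\mu(A_l)\|^2\le144cH/j.$$
By the Cauchy–Schwarz inequality, a quadratic term times $L_\mu(A_1)L_\mu(A_2)$ has expected norm at most $144cH/j$. The left side of (5) is therefore at most $\theta r\cdot2N^2\cdot144cH/j$. ∎

## B Proof of Lemma 15

Fix coordinates $a(t)$ satisfying (1), and put $w=2Nr+1$. Write
$$\pi=\theta\sum_k\mathbf 1_{b_k}+(1-r\theta)\pi'.$$
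Let $J$ and $s$ be integers, chosen at the end, such that $\eta=s^{-1/3}\le\theta/2$.

*Step 1: Constructing $\nu$.* Let $\hat\pi$ be the empirical distribution of $s$ independent samples from $\pi'$. Call the sample *typical* if the means of all functions $a_k$ and $a_ka_l$ under $\hat\pi$ are within $\eta$ of their means under $\pi'$. By Chebyshev's inequality, this fails with probability at most $2r^2w^4/(s\eta^2)=2r^2w^4\eta$.

For a typical sample, put $\Delta_k=(1-r\theta)(\mathbb E_{\hat\pi}a_k-\mathbb E_{\pi'}a_k)$. Otherwise, put $\Delta_k=0$. Define
$$\nu=\sum_k(\theta-\Delta_k)\mathbf 1_{b_k}+(1-r\theta)\hat\pi.$$
We have $|\Delta_k|\le\eta\le\theta/2$. Also $\sum_k\Delta_k=0$, because the coordinates always sum to $w$. So $\nu$ is a distribution with $\nu\ge\frac\theta2\sum_k\mathbf 1_{b_k}$. Its nonzero weights are at least $1/m$, where $m=2s$.

*Step 2: Choosing a user.* Let $\lambda=\frac1r\sum_k\mathbf 1_{b_k}$ and $\alpha=r\theta/2$, so that $\nu\ge\alpha\lambda$. Under $\lambda$, the sketch is determined by $r$ counts, so we may take $H_\lambda=r\ln(n+1)$.

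Apply Lemma 13 to a profile $A$ with $j$ users. The resulting user $i$, frequency $v$ and partition *do not depend on the sample*. Put $z_k=D_{b_k}^v$ and $u_k=z_k-z_1$. Each $b_k$ has weight at least $1/r$ under $\lambda$, so
$$\|u_kL_\nu(A_l)\|\le\mathrm{poly}\cdot(\theta j)^{-1/2}\qquad\text{for all }k\text{ and }l\in\{1,2,3\}.\tag{6}$$

*Step 3: Changing that user.* Fix a typical sample. Put $W=\prod_kz_k^{2N}$, and write $z^a=\prod_kz_k^{a_k}$. By (1), $WD_t^v=z^{a(t)}$. Also $Wz_k=z^{a^{(k)}}$, where $a^{(k)}$ has entry $2N+1$ at position $k$ and $2N$ elsewhere. Therefore
$$W(\nu_v-\pi_v)=\sum_a\zeta(a)z^a.$$
Here the signed measure $\zeta$ is the image of $(1-r\theta)(\hat\pi-\pi')$ under $t\mapsto a(t)$, minus a mass $\Delta_k$ at each $a^{(k)}$. It has the following properties.

- Its total mass is zero, and $\|\zeta\|\le3$.
- Its first moments vanish, since $\sum_a\zeta(a)a_l=\Delta_l-\sum_k\Delta_ka_l^{(k)}=0$.
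- Its second moments satisfy $|\sum_a\zeta(a)a_ka_l|\le(1+rw^2)\eta$.

By (4) with $p=3$,
$$z^a=z_1^w+z_1^{w-1}\sum_ka_ku_k+\frac{z_1^{w-2}}2\Big[\Big(\sum_ka_ku_k\Big)^2-\sum_ka_ku_k^2\Big]+\mathrm{Rem}_a.$$
The remainder is a sum of at most $w^3$ terms, each a product of three of the $u_k$ and a probability distribution. Sum against $\zeta$, and use (6) with a different set $A_l$ for each factor $u_k$. This gives
$$\|W(\nu_v-\pi_v)L_\nu(A_1\cup A_2\cup A_3)\|\le\mathrm{poly}\cdot\Big(\frac\eta{\theta j}+\frac1{(\theta j)^{3/2}}\Big).\tag{7}$$

The users of $A_+$ supply the factor $W$. Split them into $w-1$ groups of at least $\lfloor j/(2w)\rfloor$ users, one group for each factor $z_k$ of $W$. Each user draws $b_k$ with probability at least $\theta/2$. So every group contains a user with its assigned identifier, except with probability at most
$$2w\,e^{-\theta j/(4w)}\le\mathrm{poly}\cdot(\theta j)^{-3/2}.$$
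All frequencies in $A_+$ are at least $v$. Hence $L_\nu(A_+)=W\sigma+\sigma'$, where $\sigma$ and $\sigma'$ are nonnegative combinations of the $D_y$, with $\|\sigma\|\le1$ and $\|\sigma'\|\le\mathrm{poly}\cdot(\theta j)^{-3/2}$. Together with (7), this yields
$$\|(\nu_v-\pi_v)L_\nu(A\setminus\{i\})\|\le\mathrm{poly}\cdot\Big(\frac\eta{\theta j}+\frac1{(\theta j)^{3/2}}\Big).\tag{8}$$

*Step 4: Changing all users.* We have
$$L_\nu(A)=(\nu_v-\pi_v)L_\nu(A\setminus\{i\})+\pi_vL_\nu(A\setminus\{i\}).$$
Repeat Steps 2 and 3 on $A\setminus\{i\}$ until a set $A_0$ of $\min(J,|A|)$ users remains. This set does not depend on the sample. Summing (8) over $J<j\le n$ gives, for every typical sample,
$$\|L_\nu(A)-L_\nu(A_0)L_\pi(A\setminus A_0)\|\le\mathrm{poly}\cdot\big(\eta/\theta+\theta^{-3/2}J^{-1/2}\big).$$

It remains to average $L_\nu(A_0)$ over the sample. Setting all $\Delta_k$ to zero changes it by at most $Jr\eta$. After this change, the users of $A_0$ can be coupled with independent draws from $\pi$, unless two of them select the same sample index. That has probability at most $J^2/(2s)$. Including the atypical samples, we obtain
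$$\|\mathbb E_\nu L_\nu(A)-L_\pi(A)\|\le\mathrm{poly}\cdot\big(\eta/\theta+\theta^{-3/2}J^{-1/2}+J\eta\big)+J^2/s.$$
Take $J=\lceil\mathrm{poly}/(\theta^3\gamma^2)\rceil$ and then $s=\lceil(J\cdot\mathrm{poly}/(\theta\gamma))^3\rceil$. The right side is then at most $\gamma$. ∎

## C Proof of Lemma 21

Index the buckets by pairs $(j,a)\in\{1,\dots,m\}\times\mathbb Z_d$, with counts $Y_{j,a}$. Let $\omega$ be a primitive $d$-th root of unity. The estimator is the real part of
$$Z=\sum_j\Big(\sum_a\omega^aY_{j,a}\Big)^d.$$

Let user $i$ fall in bucket $(j_i,a_i)$. Expanding the power gives one term for each vector $\beta\in\mathbb N^A$ with sum $d$:
$$\binom d\beta\prod_ix_i^{\beta_i}\omega^{a_i\beta_i}\cdot\mathbf 1[\text{all }i\text{ with }\beta_i>0\text{ have the same }j_i].$$
The terms involving one user sum to $F_d$. In every other term, all $\beta_i$ are less than $d$. These terms carry distinct nontrivial characters of $(a_i)_i$, which is independent of $(j_i)_i$. So they have mean zero and are orthogonal.

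For a term involving $k$ users, the indicator has probability $m^{1-k}$. Thus
$$\mathbb E|Z-F_d|^2\le(d!)^2\sum_{k=2}^dm^{1-k}\sum_{\substack{\beta_1+\dots+\beta_k=d\\ \beta_l\ge1}}\ \prod_{l=1}^kF_{2\beta_l}.$$
By Hölder's inequality and monotonicity of norms, $F_{2\beta_l}\le F_d^{2\beta_l/d}\,n^{\max(0,1-2\beta_l/d)}$. Each product is therefore at most $F_d^2n^\chi$, where $\chi=\sum_l\max(0,1-2\beta_l/d)$.

If all $\beta_l\le d/2$, then $\chi=k-2$. Otherwise, $\chi\le(k-1)(1-2/d)$. Since $2\le k\le d$, both cases give $\chi\le(k-1)(1-\frac1{d-1})$. Hence $m^{1-k}n^\chi\le K^{1-k}\le1/K$, and the variance is $O(F_d^2/K)$. ∎
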